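# FREE CONVOLUTION WITHOUT RANDOMNESS FOR SAMPLE MATRICES WHOSE SPECTRA DO NOT DEPEND ON THE SAMPLE

Claude

*Autonomous unpublished manuscript*

Consider nonrandom nonnegative definite matrices of growing order $N$ whose empirical spectral measures converge. Suppose that the principal submatrices of one proportional size have asymptotically the same spectral measure, apart from a fraction $e^{-cN}$ of exceptions for some $c>0$. The first section proves that there are then no exceptions at any proportional size, and that sums and products with all nonnegative diagonal matrices having a limiting spectrum obey free convolution. No subexponential fraction suffices. It also proves that if all samples of one size, proportional to the number of variables, from a much larger finite population share a limiting covariance spectrum, that limit solves the Marchenko–Pastur equation. Neither result has a moment hypothesis. The second section shows that the row variances in Wachter's limit theorem may be chosen after the matrix has been seen. For an array of independent, identically distributed elements of finite variance, it gives a necessary and sufficient condition for all submatrices of given proportional dimensions to obey the Marchenko–Pastur law.

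*AMS 2020 subject classifications.* Primary 60B20; Secondary 46L54, 60F15, 62H25.

*Key words and phrases.* Sample covariance spectra, principal submatrices, free convolution, data-dependent weights, quasirandomness.

**0. Introduction and notation.** Wachter (1978) found the almost-sure limit of the singular value distribution of a matrix of independent elements whose rows are multiplied by constants $\sigma_i$. The limit depends on the $\sigma_i$ only through their empirical measure, and solves an equation equivalent to that of Marchenko and Pastur (1967). His last result, Theorem 2.4, makes the convergence in probability uniform in $\sigma$, so that the $\sigma_i$ may be random. The supremum over $\sigma$ stands outside the probability, however. The theorem does not cover rows that are trimmed, selected or reweighted in the light of the data.

With the supremum inside, uniformity becomes a property of a single realization. One can then forget that the matrix was random and ask: *which matrices have a spectrum that does not depend on the rows selected, and what can their spectra be?*

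The answer is that indifference to selection forces the formulae of random matrix theory. Theorem 1.1 assumes only that the selections of one size, outside an exponentially small fraction, agree with each other. It says nothing about what they agree on. It concludes that every weighting of the rows has the spectrum predicted by free convolution. The hypothesis is sharp, since every matrix with a limiting spectrum satisfies it if a subexponential fraction may be discarded. Theorem 1.5 derives Wachter's equation in the same spirit for an arbitrary finite population, with the population spectrum in place of the distribution of row variances.

Earlier extensions of the Marchenko–Pastur theorem retain a source of randomness. Bai and Zhou (2008) allow independent columns with concentrated quadratic forms. Yaskov (2016) and Xie (2026) characterize such concentration by the spectra of nonrandom projections of independent, identically distributed columns; Xie needs only one rank and lets each column carry its own random radius. Anderson and Farrell (2014) obtain free convolution from flat unitary matrices combined with random signed permutations. For Haar unitary matrices, freeness uniform over diagonal matrices follows from concentration and a union bound, as in Lemma 2.10 of Jekel and Kunnawalkam Elayavalli (2024). Chatterjee and Ledoux (2009) showed that *most* large principal submatrices of any Hermitian matrix have nearly the same spectrum.

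The closest nonrandom result is exact and algebraic. Arizmendi, Lehner and Rosenmann (2023) prove that a matrix is in finite free position with all diagonal matrices if and only if, for every order, its principal minors of that order are equal. Theorem 1.1 uses a single order, tolerates exceptions, and needs agreement only in the weak topology, which gives no direct control of determinants. The question is modelled on the theorem of Simonovits and Sós (1997) that hereditary subgraph counts make a graph quasirandom. Averaged characteristic polynomials, and the asymptotics of their coefficients, are tools borrowed from finite free probability; see Marcus, Spielman and Srivastava (2022) and Hoskins and Kabluchko (2023). The main new step is Lemma 1.4. It writes a weighted determinant, to within a polynomial factor, as a multiple of a tilted sum of minors of the one order about which something is known.

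Section 2 returns to random matrices. Theorem 2.1 verifies the hypothesis for independent vectors with concentrated quadratic forms, and so moves Wachter's supremum inside the probability. Theorem 2.2 determines how large an array of independent, identically distributed elements may be before selection can alter the spectrum. Under a moment of order $2+\delta$, submatrices with dimensions of order $m$ may be chosen freely from an array of $O(m^{2+\delta/2})$ elements, and the exponent is best possible.

All the results concern weak limits of spectra. We claim nothing about extreme eigenvalues or rates, and we do not claim asymptotic freeness of all mixed moments.

Matrices and dimensions depend on an index $n$, and all dimensions tend to infinity with $n$. The *spectrum* $R(B)$ of a Hermitian matrix is the empirical measure of its eigenvalues. Wachter's random spectrum is converted to the spectrum of a Gram matrix by squaring, rescaling and adjusting the atom at zero. Limits of spectra are weak limits and are understood to be probability measures. The Lévy distance is $\rho$, and $F_\alpha$ is the Marchenko–Pastur law with ratio $\alpha$ and mean one.

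We write $B_S$ for the principal submatrix on the index set $S$, $e_j(B)$ for the sum of the principal minors of order $j$, and $\|X\|_2$ for the Hilbert–Schmidt norm. The *rank inequality* says that a Hermitian perturbation of rank $r$ moves the spectral distribution function of a matrix of order $N$ by at most $r/N$. The *square sum inequality* says that the ordered singular values of $X$ and $X'$ are within $\|X-X'\|_2$ in Euclidean distance. Both, and the Marchenko–Pastur theorem under finite variance, are in Bai and Silverstein (2010).

For a probability measure $F$ on $[0,\infty)$ put
$$\psi_F(t)=\int \frac{tu}{1+tu}\,dF(u),\qquad t>0,$$
and write $\psi_B$ for $\psi_{R(B)}$. The values of $\psi_F$ on any interval determine $F$. Unless $F=\delta_0$, it increases strictly from $0$ to $1-F\{0\}$. It is the derivative in $\log t$ of
$$\int\log\frac{1+tu}{1+u}\,dF(u).\tag{0.1}$$
Hence these integrals of bounded functions also determine $F$, even among probability measures on $[0,\infty]$.

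We use two further known facts.

(0.2) Let $A,W\ge0$ be nonrandom with $R(A)\to G$ and $R(W)\to H$, and let $U$ be Haar unitary. The spectra of $W^{1/2}UAU^*W^{1/2}$ and $W+UAU^*$ tend in probability to the free convolutions $G\boxtimes H$ and $G\boxplus H$. This is due to Voiculescu (1991) for bounded matrices, and extends by truncation to the convolutions of Bercovici and Voiculescu (1993).

(0.3) For $B\ge0$ of order $N$ and $x>0$, the numbers $x^je_j(B)/\det(I+xB)$ form the law of a sum of $N$ independent Bernoulli variables, with mean $N\psi_B(x)$. If this mean is an integer it is a mode (Darroch (1964)), and so has probability at least $1/(N+1)$.

**1. Rigidity of spectra under selection.** In the applications $A$ is the Gram matrix of the rows of a sample matrix. Then $A_S$ corresponds to a selection of rows and $W^{1/2}AW^{1/2}$ to a weighting.

THEOREM 1.1. *Let $A$ be a nonrandom nonnegative definite matrix of order $N$ with $R(A)\to G$. The following are equivalent.*

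(1.1.1) *There are a constant $c>0$, a size $m$ with $m/N\to\theta\in(0,1)$, and a family $\mathcal S$ of index sets of size $m$, omitting at most a fraction $e^{-cN}$ of all such sets, for which*
$$\max_{S,S'\in\mathcal S}\rho\big(R(A_S),R(A_{S'})\big)\to0 .$$

(1.1.2) *For every size $m$ such that $m/N$ has a limit in $(0,1)$, the same maximum over all sets of size $m$ tends to zero.*

(1.1.3) *$R(W^{1/2}AW^{1/2})\to G\boxtimes H$ for every sequence of diagonal $W\ge0$ with $R(W)\to H$.*

(1.1.4) *$R(W+A)\to G\boxplus H$ for every such sequence.*

*If $c$ is replaced by any positive sequence $c_n\to0$, then* (1.1.1) *holds for every $A$ with a limiting spectrum.*

PROOF. We deduce the theorem from Lemma 1.4 below, which compares two matrices that have the same eigenvalues and both satisfy (1.1.1). Note that $A-\min(A,L)$ has arbitrarily small relative rank when $L$ is large, and that the spectra $R(A_S)$ are tight by interlacing.

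Assume (1.1.1), and let $W$ be given with $R(W)\to H$. We first construct a matrix for comparison. If $f$ is $\lambda$-Lipschitz on the unitary group for $\|\cdot\|_2$, then
$$\mathbb P\{|f(U)-Ef(U)|>\varepsilon\}\le 2\exp(-\kappa N\varepsilon^2/\lambda^2)$$
with $\kappa$ absolute (Meckes and Meckes (2013)). For bounded $A$ and Lipschitz $h$, the function $\int h\,dR((UAU^*)_S)$ has $\lambda=O(N^{-1/2})$, and its mean is the same for all $S$ of size $m$. There are at most $2^N$ such sets. Hence for $UAU^*$ the maximum in (1.1.2) tends to zero in probability. Truncation extends this to general $A$.

By this and (0.2), we can fix one $U$ for each $n$ so that $A'=UAU^*$ satisfies (1.1.1) with the same $m$, and satisfies (1.1.3) and (1.1.4) for the given $W$. It remains to show that replacing $A'$ by $A$ changes the two spectra by $o(1)$. By the rank inequality we may suppose $W$ bounded in doing so.

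For $z>0$,
$$\det(zI+W+A)=\det(zI+W)\,\det\big(I+(zI+W)^{-1}A\big).$$
Apply Lemma 1.4 at $z=1/t$ and at $z=1$. The integrals (0.1) for $R(W+A)$ and $R(W+A')$ then differ by $o(1)$. Both sequences are tight, and (1.1.4) follows.

If $W\ge aI$ with $a>0$, Lemma 1.4 applied to $tW$ and to $W$ gives the same conclusion for the products. In general $W^{1/2}AW^{1/2}$ has the spectrum of $A^{1/2}WA^{1/2}$, and replacing $W$ by $W+aI$ adds $aA$ to that matrix. For small $a$ this is the sum of a matrix of small norm and one of small relative rank, uniformly in $n$. The same holds for $A'$. Letting $a\to0$ proves (1.1.3).

Taking for $W$ the coordinate projection on $S$ shows that (1.1.3) implies (1.1.2), which plainly implies (1.1.1). To derive (1.1.2) from (1.1.4), take $W$ equal to $0$ on $S$ and to $b$ off $S$. Suppose $\|A\|\le L<b$. By the Schur complement formula, the $m$ smallest eigenvalues of $W+A$ are within $L^2/(b-L)$ of those of $A_S$, and the others are at least $b$. The limit of $R(W+A)$ does not depend on the sequence of sets $S$. Truncating $A$ at $L$, and letting first $b$ and then $L$ tend to infinity, gives (1.1.2).

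For the last assertion, exchanging one index of $S$ changes the number of eigenvalues of $A_S$ in $[0,x]$ by at most one. By Azuma's inequality, that number is within $\varepsilon m$ of its average over $S$ outside a fraction $2\exp(-\varepsilon^2m/2)$ of the sets. By tightness, finitely many points $x$ control $\rho$ to any prescribed accuracy. For fixed accuracy the total excluded fraction is eventually below $e^{-c_nN}$, and we let the accuracy improve slowly with $n$. □

A diagonal matrix with equally many zeros and ones violates (1.1.2). So the exponential rate in (1.1.1) cannot be relaxed.

We prepare for the lemmas. Fix $0<m<N$. A positive definite $B$ of order $N$ defines a probability $\pi_B(S)=\det B_S/e_m(B)$ on sets of size $m$, and $\pi_I$ is uniform. For $y\in\mathbb R^N$ let $e^y$ be the diagonal matrix with entries $e^{y_i}$. Put $B^y=e^{y/2}Be^{y/2}$, $y(S)=\sum_{i\in S}y_i$, and
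$$\Delta_B(y)=\log\sum_S\pi_B(S)e^{y(S)}=\log e_m(B^y)-\log e_m(B),$$
$$\Lambda(B)=\min_{x>0}\{\log\det(I+xB)-m\log x\}.$$
The minimum is attained at the unique $x$ with $N\psi_B(x)=m$. By (0.3), $0\le\Lambda(B)-\log e_m(B)\le\log(N+1)$. Therefore
$$|\Delta_B(y)-\Lambda(B^y)+\Lambda(B)|\le\log(N+1).\tag{1.1.5}$$

The first lemma is what frees the theorem from moment conditions. A few very large eigenvalues can change the minors arbitrarily, but they change $\Delta$ only a little.

LEMMA 1.2. *If $B\ge I$ has at most $r$ eigenvalues above $e^\varepsilon$, where $\varepsilon>0$, then*
$$|\Delta_B(y)-\Delta_I(y)|\le 2r\max_i|y_i|+\varepsilon N+2\log(N+1).$$

PROOF. Let $\tilde B=\min(B,e^\varepsilon)$. Its principal minors lie in $[1,e^{\varepsilon N}]$, so $|\Delta_{\tilde B}-\Delta_I|\le\varepsilon N$.

For $0\le s\le1$ put $J(x)=I-(I+xB^{sy})^{-1}$, and define $\tilde J$ likewise from $\tilde B$. Let $x$ and $\tilde x$ be the minimizers for $\Lambda(B^{sy})$ and $\Lambda(\tilde B^{sy})$, so that $\operatorname{tr}J(x)=\operatorname{tr}\tilde J(\tilde x)=m$. Differentiating the minima gives
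$$\frac d{ds}\big(\Lambda(B^{sy})-\Lambda(\tilde B^{sy})\big)=\sum_i y_i\big(J(x)-\tilde J(\tilde x)\big)_{ii}.$$
The matrix $J(x)-\tilde J(x)$ has rank at most $r$ and norm at most one, so its trace norm is at most $r$. The matrix $\tilde J(x)-\tilde J(\tilde x)$ is semidefinite, so its trace norm is
$$|\operatorname{tr}\tilde J(x)-m|=|\operatorname{tr}(\tilde J(x)-J(x))|\le r.$$
The derivative is thus at most $2r\max|y_i|$ in absolute value. Integrate over $s$ and use (1.1.5) twice. □

LEMMA 1.3. *If $A$ has a limiting spectrum and satisfies* (1.1.1), *there are $t_0,\gamma>0$ such that*
$$\Delta_{I+tA}(y)=\Delta_I(y)+o(N)$$
*uniformly for $t$ in compact subsets of $(0,t_0]$ and for $\max y_i-\min y_i\le\gamma$.*

PROOF. By Lemma 1.2 and tightness, given $\lambda,\varepsilon>0$ there is $\tau(\lambda,\varepsilon)>0$ such that, for large $n$,
$$|\Delta_{I+tA}(y)-\Delta_I(y)|\le\varepsilon N\qquad\text{when } 0<t\le\tau(\lambda,\varepsilon),\ \max|y_i|\le\lambda.\tag{1.3.1}$$

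We first show that the omitted sets remain rare under $\pi_{I+tA}$. Fix a set $S_0$ of size $m$, and let $y$ be $0$ on $S_0$ and $-\lambda$ elsewhere. Then
$$\pi_{I+tA}(S_0)\le e^{\Delta_{I+tA}(y)}\le e^{\varepsilon N}\binom Nm^{-1}\sum_j\binom mj\binom{N-m}je^{-\lambda j}\le e^{\varepsilon N}(1+e^{-\lambda/2})^N\binom Nm^{-1}.$$
Choose $\varepsilon=c/4$, choose $\lambda$ with $\log(1+e^{-\lambda/2})\le c/4$, and put $t_0=\tau(\lambda,\varepsilon)$. For $t\le t_0$ the complement of $\mathcal S$ has $\pi_{I+tA}$-probability at most $e^{-cN/2}$.

Put $\gamma=c/4$. Adding a constant to all the $y_i$ affects both sides of the assertion equally, so suppose $0\le y_i\le\gamma$. Then $1\le e^{y(S)}\le e^{cN/4}$. Consequently, conditioning $\pi_{I+tA}$ on $\mathcal S$ changes $\Delta_{I+tA}(y)$ by $o(1)$.

Let $s$ and $t$ lie in a compact subset of $(0,t_0]$. We have
$$\log\frac{\det(I+tA_S)}{\det(I+sA_S)}=m\int\log\frac{1+tu}{1+su}\,dR(A_S),$$
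and the integrands are uniformly bounded and uniformly Lipschitz. By (1.1.1) and tightness, the right side varies by only $o(N)$ as $S$ ranges over $\mathcal S$. The ratio of the two conditioned probabilities is therefore $e^{o(N)}$ throughout $\mathcal S$, and
$$\Delta_{I+tA}(y)=\Delta_{I+sA}(y)+o(N).$$
Since $s$ may be fixed as small as we please, (1.3.1) finishes the proof. □

LEMMA 1.4. *Let $A$ and $A'$ have the same eigenvalues and a limiting spectrum, and let both satisfy* (1.1.1) *with the same $m$. For fixed $0<a<b$,*
$$\log\det(I+WA)-\log\det(I+WA')=o(N)$$
*uniformly over diagonal $W$ with $aI\le W\le bI$.*

PROOF. Take $t_0$ and $\gamma$ to serve for both matrices in Lemma 1.3. We begin with a different range of weights, $|w_i-w|\le\eta w$, where $w\le a$ and $\eta<1/2$ are small positive constants.

Let $g_i$ be the diagonal entries of $(I+WA)^{-1}$. They are also those of $(I+W^{1/2}AW^{1/2})^{-1}$, so they lie in $(0,1]$. Their sum $g$ is at least $\operatorname{tr}(I+2wA)^{-1}$, which by tightness exceeds $N-m/2$ if $w$ is small. Define
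$$t=\frac{\sum w_ig_i}{g-(N-m)} .$$
From $N-m/2\le g\le N$ we get
$$(1-\eta)wN/m\le t\le2(1+\eta)wN/m .$$
For small $w$ this confines $t$ to a compact subset of $(0,t_0]$. For small $\eta$ and large $n$ it also gives $t-w_i\ge(1/\theta-1)w/2$. Hence the numbers
$$y_i=\log\frac{w_i}{t-w_i}$$
are defined and differ from one another by $O(\eta)$. We fix $\eta$ to make these differences at most $\gamma$.

Put $B=I+tA$ and $B'=I+tA'$. Since $e^{y_i}/(1+e^{y_i})=w_i/t$,
$$I+e^yB=(I+e^y)(I+WA),\qquad I+e^yB'=(I+e^y)(I+WA').$$
The matrices $B^y$ and $e^yB$ are similar, so the choice of $t$ yields
$$\operatorname{tr}(I+B^y)^{-1}=\sum g_i(1-w_i/t)=N-m.$$
Thus $x=1$ attains the minimum defining $\Lambda(B^y)$. For $B'$ the value $x=1$ still gives an upper bound. That is,
$$\Lambda(B^y)=\log\det(I+e^y)+\log\det(I+WA),$$
$$\Lambda(B'^{\,y})\le\log\det(I+e^y)+\log\det(I+WA').$$
Now $\Lambda(B)=\Lambda(B')$ because the eigenvalues agree. By Lemma 1.3 and (1.1.5), the two left sides differ by $o(N)$. So
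$$\log\det(I+WA)\le\log\det(I+WA')+o(N).$$
Exchanging the roles of $A$ and $A'$ gives the reverse inequality, and the assertion holds for weights near $w$.

Now take any sequence with $aI\le W\le bI$. Put $W_s=wI+s(W-wI)$, $\Gamma=A(I+wA)^{-1}$ and $M=\Gamma^{1/2}(W-wI)\Gamma^{1/2}$. Then $0\le M\le(b/w)I$ and
$$\det(I+W_sA)=\det(I+wA)\det(I+sM).$$
Define $M'$ in the same way from $A'$. By the first part,
$$\int\log(1+su)\,dR(M)-\int\log(1+su)\,dR(M')\to0\qquad\text{for }0\le s\le\eta w/b .$$
Along any subsequence on which $R(M)$ and $R(M')$ both converge, their limits therefore have the same moments. Being compactly supported, they coincide. So the difference tends to zero at $s=1$ as well. The sequence $W$ was arbitrary, which gives uniformity. □

Theorem 1.1 keeps the sampling fraction positive. Wachter's equation belongs to the case where it tends to zero, and the next theorem covers both cases. Regard a $p$ by $N$ matrix $Z$ as a population of $N$ individuals. For a set $S$ of columns, forming the submatrix $Z_S$, put $C_S=Z_SZ_S^*/|S|$. The population matrix is $\Sigma=ZZ^*/N$.

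THEOREM 1.5. *Let $Z$ be nonrandom and $m\le N$, with $p/m\to\alpha\in(0,\infty)$ and $p/N\to\alpha_0\ge0$. Suppose that $\max_{|S|=m}\rho(R(C_S),F)\to0$ for some probability measure $F$. Then $R(\Sigma)$ converges to a probability measure $K$, and for each $t>0$ the value $v=\psi_F(t)$ is the unique root in $[0,1/\alpha)$ of*
$$v=\psi_K\Big(t\,\frac{1-\alpha v}{1-\alpha_0v}\Big).\tag{1.5.1}$$
*If $\alpha_0<\alpha$, then for any other size $m'\le N$ with $p/m'\to\alpha'\in(0,\infty)$, all samples of size $m'$ likewise share a limit, given by* (1.5.1) *with $\alpha'$ for $\alpha$.*

For $\alpha_0=0$ this is equation (2.1.1) of Wachter (1978). In his notation $z^2=-\mu/t$ and $M=-t(1-\alpha v)$, and our $K$ is the law of his $\sigma_i^2$.

PROOF. Write $(m)_j$ for the falling factorial. By the Cauchy–Binet formula, the average of $\det(I+tC_S)$ over sets of size $m$ is $\sum_jq_j(t)$, where
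$$q_j(t)=\frac{(m)_j}{(N)_j}\Big(\frac{tN}m\Big)^je_j(\Sigma)\quad(j\le m),\qquad q_j(t)=0\quad(j>m).$$
Differentiating in $\log t$ shows that
$$\sum jq_j(t)\Big/\Big(p\sum q_j(t)\Big)\quad\text{is a weighted average of the numbers }\psi_{C_S}(t).\tag{1.5.2}$$

Suppose $F\ne\delta_0$. Fix $0<v<1-F\{0\}$ and let $k=\lfloor vp\rfloor$. Since $\liminf\operatorname{rank}(C_S)/p\ge1-F\{0\}$, we have $\alpha v<1$ and eventually $k<\operatorname{rank}\Sigma$. Define $x_n$ and $t_n$ by
$$p\,\psi_\Sigma(x_n)=k,\qquad t_n=x_n\frac{1-k/N}{1-k/m}.$$
Then $q_j(t_n)=r_jx_n^je_j(\Sigma)$, where for $j<m$
$$\frac{r_{j+1}}{r_j}=\frac{t_n}{x_n}\cdot\frac{1-j/m}{1-j/N}.$$
This ratio is nonincreasing in $j$ and equals one at $j=k$. Hence $r_j\le r_k$ for all $j$. By (0.3) and Hoeffding's inequality, the terms with $|j-k|>\varepsilon p$ carry at most a fraction $2(p+1)\exp(-2\varepsilon^2p)$ of $\sum q_j(t_n)$. The ratio in (1.5.2), taken at $t_n$, therefore tends to $v$.

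The increasing functions $\psi_{C_S}$ converge pointwise to the strictly increasing $\psi_F$, uniformly in $S$. It follows that $t_n\to t=\psi_F^{-1}(v)$. Hence $x_n\to x(v)=t(1-\alpha v)/(1-\alpha_0v)>0$. Each $\psi_\Sigma$ is Lipschitz in $\log x$ with constant one, so $\psi_\Sigma(x(v))\to v$.

This gives $\limsup R(\Sigma)[1/x(v),\infty)\le2v$ for arbitrarily small $v$, so $R(\Sigma)$ is tight. Every limit point $K$ satisfies $\psi_K(x(v))=v$. That prescribes $\psi_K$ on an interval, so $K$ is unique, and (1.5.1) holds. The root is unique because the right side of (1.5.1) is nonincreasing in $v$.

If $F=\delta_0$ we must show that $R(\Sigma)\to\delta_0$. Otherwise $\psi_\Sigma(1)\ge2v$ along a subsequence for some $0<v<1/\alpha$. Then $x_n\le1$ exists and $t_n$ is bounded. The ratio in (1.5.2) would tend both to $v$ and to zero.

For the last assertion, first let $m'\ge m$. Any sequence of samples of size $m'$ is itself a population satisfying the hypothesis. Its limiting spectrum is determined by $F$, $\alpha$ and $\alpha'$. If $m'<m$, embed the sample in one of size $\lfloor Lm\rfloor\le N$, with $L>1$ fixed. The Gram matrix of the larger sample, divided by $m$, has a limiting spectrum independent of the choices made, and it satisfies (1.1.1). Apply (1.1.3) with a coordinate projection. In either case the samples of size $m'$ share a limit, and the first part of the theorem identifies it. □

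**2. Almost sure uniformity.** We now ask which random matrices have these properties. In this section $p/n$ is bounded away from zero, so that exponentially small probabilities are summable.

THEOREM 2.1. *Let the $p$ by $N$ matrix $X$ have independent columns $x_j$, and let $p/N$ have a finite positive limit. Suppose that for nonrandom $\Sigma\ge0$ of bounded norm and convergent spectrum, and for each $\varepsilon>0$,*
$$\max_j\ \sup_{0\le B\le I}\mathbb P\{|x_j^*Bx_j-\operatorname{tr}B\Sigma|>\varepsilon p\}\to0,\tag{2.1.1}$$
*the supremum being over nonrandom $B$. Then with probability one $A=X^*X/p$ has the same limiting spectrum as for Gaussian columns of covariance $\Sigma$, and satisfies* (1.1.1) *through* (1.1.4).

*In particular, let a $p$ by $m$ matrix $Y$, with $p/m\to\alpha\in(0,\infty)$, have independent elements with unit variances, means constant within rows, and uniformly bounded central moments of order $2+\delta$. Outside one null set,*
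$$R(\sigma YY^*\sigma/m)\to F_\alpha\boxtimes H$$
*for every sequence of diagonal $\sigma\ge0$ with $R(\sigma^2)\to H$, however $\sigma$ depends on $Y$.*

PROOF. Fix $t>0$ and a set $S$ of size $k=\lfloor N/2\rfloor$ or $k=N$. Put $C=\sum_{j\in S}x_jx_j^*/p$ and
$$f=\log\det(I+tC)-\log\det(I+C),$$
so that $f/k$ is the integral (0.1) for $R(A_S)$. Let $C_0$ be the sum with one column $x$ left out, and put $B_t=(I+tC_0)^{-1}$. Then $f$ is a function of $C_0$ plus
$$\log\frac{1+t\,x^*B_tx/p}{1+x^*B_1x/p}.$$
This term lies between $0$ and $\log t$, since $tB_t$ lies between $B_1$ and $tB_1$. By (2.1.1), replacing each form $x^*Bx$ by $\operatorname{tr}B\Sigma$ changes it by $o(1)$ in $L^1$, uniformly in $j$ and $C_0$. The same is true for a complex Gaussian column of covariance $\Sigma$.

Let $M_i$ be obtained from $f$ by keeping the first $i$ columns of $S$, replacing the others by independent Gaussian columns, and averaging over the latter. Then $|M_i-M_{i-1}|\le|\log t|$. Its conditional mean given the earlier columns is at most a nonrandom $\varepsilon_n\to0$. For every fixed $\lambda>0$, successive conditioning gives
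$$Ee^{\lambda|f-M_0|}\le\big(1+\lambda\varepsilon_ne^{\lambda|\log t|}\big)^k=e^{o(N)}.$$
Thus $\mathbb P\{|f-M_0|>\varepsilon N\}\le4^{-N}$ eventually, uniformly in $S$.

The Gaussian mean $M_0/k$ depends on $S$ only through $k$, and converges by Marchenko and Pastur (1967). Sum over $S$ and apply the Borel–Cantelli lemma for rational $t$ and $\varepsilon$. Almost surely all the $R(A_S)$ of each of the two sizes tend to the corresponding Gaussian limit. Theorem 1.1 now applies to the realization.

For $Y$, removing the means is a perturbation of rank one. The centered rows satisfy (2.1.1) in dimension $m$ with $\Sigma=I$. Indeed the off-diagonal part of a quadratic form has variance at most $2m$, and the diagonal part obeys the weak law by uniform integrability. Take $X=Y^*$. □

The empirical measures of uniformly bounded $\sigma_i$ lie in a compact set. Passing to subsequences, one sees that the supremum over $\sigma$ of the distance in Wachter's Theorem 2.4 tends to zero almost surely.

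Finally, we let both rows and columns be selected, from an array that may be far larger than the sample.

THEOREM 2.2. *Let an infinite matrix have independent elements distributed as a real or complex $\xi$, with $E\xi=0$ and $E|\xi|^2=1$. Let $p\le P$, $m\le N$ and $p/m\to\alpha\in(0,\infty)$, and put $Q=PN/(pm)$. Let $\rho_n$ be the maximum of $\rho(R(XX^*/m),F_\alpha)$ over all submatrices $X$ formed from $p$ of the first $P$ rows and $m$ of the first $N$ columns. Then $\rho_n\to0$ almost surely if*
$$\log Q=o(m)\tag{2.2.1}$$
*and, for independent copies $\xi_i$ of $\xi$,*
$$Q\,\mathbb P\{|\xi_1|^2+\cdots+|\xi_m|^2>(1+\varepsilon)m\}\to0\quad\text{for every }\varepsilon>0.\tag{2.2.2}$$
*Both conditions are necessary even for convergence in probability.*

*If $E|\xi|^{2+\delta}<\infty$, the conditions hold whenever $PN=O(m^{2+\delta/2})$. No larger exponent works for all such $\xi$.*

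PROOF. The proof rests on Lemmas 2.3 and 2.4, stated afterwards. Its division of the elements by size follows Bordenave and Caputo (2014).

When (2.2.1) holds, choose $T\to\infty$ with $T^4(1+\log Q)=o(m)$. Put $\xi'=\xi1\{|\xi|\le T\}$ and $\xi''=\xi-\xi'$, and split each submatrix accordingly as $X=X'+X''$. The number of submatrices is at most $(eQ)^{p+m}$. For $\eta>0$ define
$$b(\eta)=\mathbb P\{|\xi|^2>\eta m\},\qquad r(\eta)=\mathbb P\Big\{\sum_{i\le p}|\xi_i''|^2>\eta m\Big\},$$
$$\zeta=\frac1m\sum_{i\le p}|\xi_i''|^2\,1\{|\xi_i|^2\le\eta m\},\qquad q=\mathbb P\{\zeta>\eta\}\le r(\eta).$$

*Sufficiency.* Fix $\eta$. By Lemma 2.4, the number of elements of the $P$ by $N$ array with squared modulus above $\eta m$ is binomial with mean $o(m)$. Almost surely it is eventually less than $\eta m$.

For one submatrix let $\zeta_1,\dots,\zeta_m$ be the values of $\zeta$ in its columns, and put $l=p+m$. Suppose $\sum\zeta_j>2\eta(m+l)$. Then there are integers $k_j\ge0$ with sum $l$ such that $\zeta_j>2k_j\eta$ whenever $k_j>0$. There are at most $2^{m+l}$ choices of these integers, and by Lemma 2.4 each has probability at most $q^l$. The probability that this happens for some submatrix is at most $(4eQq)^l$, which is summable because $Qq\to0$.

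So eventually every $X''$ is the sum of a matrix of rank at most $\eta m$ and a matrix of squared Hilbert–Schmidt norm $O(\eta m^2)$. As $\eta$ is arbitrary, Lemma 2.3 and the rank and square sum inequalities give $\rho_n\to0$.

*Necessity of* (2.2.1). The conclusion is unaffected by transposition. Passing to a subsequence, we may suppose in both proofs of necessity that $N/m\ge Q^{1/2}$.

If (2.2.1) fails, then $N/m\ge e^{cm}$ along a subsequence for some $c>0$. Choose a set $D$ of diameter at most $1/2$ with $\mathbb P\{\xi\in D\}>0$. For small $\gamma>0$, with probability tending to one, at least $m$ columns have their first $\lfloor\gamma p\rfloor$ elements in $D$. Select the first $m$ such columns and the first $p$ rows.

Subtracting one fixed point of $D$ from all those elements is a perturbation of rank one. The other rows are independent of the selection. So the perturbed matrix has mean square element at most $1-3\gamma/4+o(1)$ in probability. By Fatou's lemma its spectrum cannot approach $F_\alpha$, which has mean one.

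*Necessity of* (2.2.2). Suppose that $\rho_n\to0$ in probability, so that (2.2.1) holds, and that (2.2.2) fails. By Lemma 2.4, $Qr(6\eta)\ge c>0$ along a subsequence for some $\eta$. On it $Q\to\infty$, and so $N/m\to\infty$.

Each construction below succeeds with probability bounded away from zero. We may therefore pick one outcome for each $n$ such that the construction succeeds, $\rho_n\to0$, and the conclusions of Lemma 2.3 hold. We argue with the resulting nonrandom matrices.

Call a sequence of $p$ by $m$ matrices *uniformly integrable* if the sum of its $k$ largest squared singular values is $o(m^2)$ whenever $k=o(m)$. The square root of this sum is a norm, so the property is preserved under addition. It holds for $X'$ by Lemma 2.3. It holds for any $V$ with $\|V\|_2^2=o(m^2)$ or with $\operatorname{tr}(V^*V)^2=O(m^3)$.

If $X''$ is uniformly integrable, so is $X$, and $\rho_n\to0$ forces $\|X\|_2^2/(pm)\to1$. But $\|X\|_2^2=\|X'\|_2^2+\|X''\|_2^2$. Hence
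$$\text{if $X''$ is uniformly integrable, then }\|X''\|_2^2=o(m^2).\tag{2.2.3}$$
We reach a contradiction in each of two cases.

*Case 1: $PNb(\eta)/m$ is bounded below along a subsequence.* Let $L=9(1+\alpha^{1/2})^2$. Along a further subsequence, one fixed event of the two
$$\{\eta m<|\xi|^2\le Lm\},\qquad\{|\xi|^2>Lm\}$$
has probability at least $b(\eta)/2$. By independent thinning, mark elements belonging to that event so that each position is marked with probability $\gamma p/(PN)$. Here $\gamma\le1/16$ is a sufficiently small constant.

The number of marks is $(1+o(1))\gamma p$ in probability. The expected number sharing a row or column with another mark is eventually at most $2\gamma^2p$. So with probability at least $1/3$ there are $k=\lfloor\gamma p/2\rfloor$ marks that are alone in their rows and columns. Looking only at the marks, select those rows and columns, and complete the selection with unmarked columns and arbitrary rows.

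Then $X''=V+V_1$, where $V$ consists of the $k$ marked elements, whose moduli are its nonzero singular values. Given the marks,
$$E\|V_1\|_2^2\le2pmE|\xi''|^2=o(m^2).$$
For the first event, $X''$ is uniformly integrable and $\|X''\|_2^2\ge k\eta m$, contrary to (2.2.3). For the second, $X'+V_1$ has only $o(m)$ singular values above $(Lm)^{1/2}/2$. By Weyl's inequality $X$ has at least $k-o(m)$ above that level, contrary to $\rho_n\to0$.

*Case 2: $PNb(\eta)/m=Qpb(\eta)\to0$.* By Lemma 2.4, $r(6\eta)\le pb(\eta)+q^3$. So eventually $Qq^3\ge c/2$, and $qN/m\ge qQ^{1/2}\to\infty$.

Use the first $p$ rows. Call a column suitable if $\eta<\zeta\le4\eta$ and none of its $p$ elements has squared modulus above $\eta m$. Conditioning on the second requirement makes each summand of $\zeta$ stochastically larger. A column is therefore suitable with probability at least
$$(1-b(\eta))^pq-q^2\ge q/2 .$$
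The first $m$ suitable columns lie among the first $N$ with probability tending to one. Let them form $X$.

The columns $v$ of $X''$ are independent and identically distributed, with exchangeable coordinates and $\eta m<|v|^2\le4\eta m$. Each has at most $4\eta m/T^2=o(p)$ nonzero coordinates. Let $\Pi$ project orthogonally to the constant vector. The Cauchy–Schwarz inequality gives $\|(I-\Pi)X''\|_2^2=o(m^2)$. By exchangeability $E\,\Pi vv^*\Pi$ is a multiple of $\Pi$, and the multiple is at most $4\eta m/(p-1)$. Hence
$$E\operatorname{tr}(X''^*\Pi X'')^2\le m(4\eta m)^2+m^2(4\eta m)^2/(p-1)=O(m^3).$$
By Markov's inequality we may take $X''$ uniformly integrable. But $\|X''\|_2^2>\eta m^2$, contrary to (2.2.3).

*The exponent.* If $E|\xi|^{2+\delta}<\infty$, the probability in (2.2.2) is $o(m^{-\delta/2})$ by Baum and Katz (1965). Conversely, if $\mathbb P\{|\xi|>x\}$ is of order $x^{-a}$, the necessary condition $PNb(\eta)=o(m)$ of Lemma 2.4 reads $PN=o(m^{1+a/2})$. Here $a$ may be any number above $2+\delta$. □

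LEMMA 2.3. *Under* (2.2.1), *almost surely $R(X'X'^*/m)\to F_\alpha$ and $\|X'\|_2^2/(pm)\to1$, uniformly over the submatrices.*

PROOF. There are $\exp(o(m^2/T^4))$ submatrices, and $m^2/T^4$ is of larger order than $m$. The second assertion follows from Hoeffding's inequality and a union bound.

For the first we follow Guionnet and Zeitouni (2000). Let $s_i$ be the singular values of $X'/m^{1/2}$. For $a\ge0$ the function $p^{-1}\sum(s_i-a)_+$ of $X'$ is convex and $(pm)^{-1/2}$-Lipschitz. By the inequality of Talagrand (1995) for convex Lipschitz functions of independent bounded variables, it differs from its median by more than $\varepsilon$ with probability at most $4\exp(-\kappa\varepsilon^2pm/T^2)$.

The median tends to $\int(u^{1/2}-a)_+\,dF_\alpha$. This follows from the Marchenko–Pastur theorem for one fixed submatrix, since $E\|X''\|_2^2=o(m^2)$ and the mean of the $s_i^2$ has bounded expectation. A union bound gives uniform almost-sure convergence for all rational $a\ge0$, and these integrals determine the limit. □

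LEMMA 2.4. *Assume* (2.2.1). *For every $\eta>0$ we have $r(\eta)\to0$, $pb(\eta)\to0$, and*
$$\mathbb P\{\zeta>2k\eta\}\le q^k,\qquad k=1,2,\dots .$$
*Condition* (2.2.2) *holds if and only if $Qr(\eta)\to0$ for every $\eta>0$. It is unaffected by exchanging $p$ and $m$, and it implies $PNb(\eta)=o(m)$.*

PROOF. The first two limits follow from $E|\xi|^2<\infty$ and Markov's inequality. The partial sums of $\zeta$ are at most $2\eta$ when they first exceed $\eta$, and the later summands are independent of the earlier ones. Induction on $k$ gives the displayed bound.

By Hoeffding's inequality and the choice of $T$, the sum $\sum_{i\le m}|\xi_i'|^2$ differs from $m$ by more than $\varepsilon m$ with probability $o(1/Q)$. So (2.2.2) is equivalent to
$$Q\,\mathbb P\Big\{\sum_{i\le m}|\xi_i''|^2>\eta m\Big\}\to0\quad\text{for every }\eta>0.$$
Splitting the sum into a bounded number of blocks shows that its length may be changed from $m$ to $p$, and back. This proves the equivalence and the symmetry. Finally, for large $n$,
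$$r(\eta)\ge1-(1-b(\eta))^p\ge pb(\eta)/2,$$
so that $PNb(\eta)/m\le2Qr(\eta)$. □

REFERENCES

[1] ANDERSON, G. W. and FARRELL, B. (2014). Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* **255** 381–413.

[2] ARIZMENDI, O., LEHNER, F. and ROSENMANN, A. (2023). On matrices in finite free position. arXiv:2309.14343.

[3] BAI, Z. and SILVERSTEIN, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, Second Edition. Springer, New York.

[4] BAI, Z. and ZHOU, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18** 425–442.

[5] BAUM, L. E. and KATZ, M. (1965). Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* **120** 108–123.

[6] BERCOVICI, H. and VOICULESCU, D. (1993). Free convolution of measures with unbounded support. *Indiana Univ. Math. J.* **42** 733–773.

[7] BORDENAVE, C. and CAPUTO, P. (2014). A large deviation principle for Wigner matrices without Gaussian tails. *Ann. Probab.* **42** 2454–2496.

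[8] CHATTERJEE, S. and LEDOUX, M. (2009). An observation about submatrices. *Electron. Commun. Probab.* **14** 495–500.

[9] DARROCH, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35** 1317–1321.

[10] GUIONNET, A. and ZEITOUNI, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* **5** 119–136.

[11] HOSKINS, J. and KABLUCHKO, Z. (2023). Dynamics of zeroes under repeated differentiation. *Exp. Math.* **32** 573–599.

[12] JEKEL, D. and KUNNAWALKAM ELAYAVALLI, S. (2024). Upgraded free independence phenomena for random unitaries. arXiv:2404.17114.

[13] MARCHENKO, V. A. and PASTUR, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

[14] MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2022). Finite free convolutions of polynomials. *Probab. Theory Related Fields* **182** 807–848.

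[15] MECKES, E. and MECKES, M. (2013). Spectral measures of powers of random matrices. *Electron. Commun. Probab.* **18**, no. 78.

[16] SIMONOVITS, M. and SÓS, V. T. (1997). Hereditarily extended properties, quasi-random graphs and not necessarily induced subgraphs. *Combinatorica* **17** 577–596.

[17] TALAGRAND, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. Inst. Hautes Études Sci.* **81** 73–205.

[18] VOICULESCU, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* **104** 201–220.

[19] WACHTER, K. W. (1978). The strong limits of random matrix spectra for sample matrices of independent elements. *Ann. Probab.* **6** 1–18.

[20] XIE, X. (2026). Radial Marchenko–Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.

[21] YASKOV, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.* **21**, no. 73.
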